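# Bayesian Regression and Polytope Sampling in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of Bayesian linear regression with $n$ observations and $d$ parameters can be sampled in $O(nd^{\omega-1})$ operations, with $\omega=2.372$, by forming and factoring one Gram matrix. For logistic regression or constrained models, known samplers pay an additional polynomial factor in the condition number or in the problem size. We show that these posteriors cost almost the same as the Gaussian one. Our algorithm returns a sample within total variation distance $\varepsilon$ in $\widetilde O(d^{\omega})$ operations when $n=O(d)$, in $\widetilde O(nd^{\omega-1})$ operations when $n\ge d^{1.26}$, and in $\widetilde O(nd^{1.44})$ operations for all $n\ge d$. It needs no warm start, and accuracy and conditioning enter only through logarithms. For a polytope with $O(d)$ facets, this lowers the best known cost of uniform sampling from $\widetilde O(d^{\omega+1})$ to $\widetilde O(d^{\omega})$, the current cost of linear programming.

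## 1 Introduction

Much of applied Bayesian inference concerns models in which each observation depends on the parameter through one linear measurement. The posterior then has density proportional to $e^{-f}$, where
$$f(x)=\sum_{j=1}^n\ell_j(a_j^Tx),\qquad x\in\mathbb R^d, \tag{1}$$
and the convex functions $\ell_j$ encode the likelihood, the prior and any constraints. Quadratic $\ell_j$ give linear regression, and $\ell_j(t)=\log(1+e^{-t})$ gives logistic regression. Functions equal to $0$ on a half-line and $+\infty$ elsewhere give the uniform distribution on a polytope.

Gürbüzbalaban, Gao, Hu and Zhu (2021) studied decentralized Langevin algorithms as a route to Bayesian inference at scale, with linear and logistic regression as their two test cases. The first posterior has a closed form. The second does not, and their guarantees for it are polynomial in the condition number and in the inverse accuracy. We ask whether the second problem really needs more computation than the first.

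Our starting point is a device in their analysis. They treat their algorithm DE-SGLD as a Langevin method for the energy $\frac1{2\eta}x^T(I-\mathcal W)x+F(x)$, in which copies of the parameter sit at the nodes of a network with weight matrix $\mathcal W$. Suppose that the noise is drawn once and then frozen, that all nodes have the same potential, and that the network is a planar grid. The fixed point then solves a lattice version of the elliptic equation of Parisi and Sourlas (1979). In the continuum, the solution of that equation at a single point has a Gibbs distribution. This suggests replacing the Markov chain by a convex program, to which the fast methods of linear programming might apply.

**Contributions.** First, we give a sampler with running time $\widetilde O(\mathcal T(n,d))$, where
$$\mathcal T(n,d):=\min\left\{n^{3/2}d^{\omega-3/2},\; nd^{\omega-1}+n^{1/2}d^2\right\}, \tag{2}$$
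for a class of targets that covers polytopes and logistic regression (Theorem 1). When $n=O(d)$ or $n\ge d^{1.26}$, the whole algorithm costs as much as one step of the Dikin walk, up to logarithms. It rests on a finite-dimensional form of the Parisi–Sourlas identity that allows hard constraints, which we prove in full.

Second, we solve the resulting convex program within this time. Each original constraint becomes a continuum of constraints, so a solver for linear programs does not apply, and a uniform discretization would cost a power of $n/\varepsilon$. We treat each continuum as one convex body of polylogarithmic dimension. We then give an interior-point method that needs only membership tests for these bodies, and only $\widetilde O(n)$ tests in total (Theorem 7).

Finally, we work out the consequences for polytopes and for Bayesian logistic regression (Corollaries 10 and 11).

**Related literature.** Polytope samplers include the Dikin walk (Kannan and Narayanan, 2012; Kook, 2026) and Riemannian Hamiltonian Monte Carlo (Lee and Vempala, 2018). Kook and Vempala (2024) extended barrier-based sampling to structured log-concave targets through epigraphs, as we also do. The closest result is that of Gu, Shi, Tian and Yang (2026), who sample a polytope in $\widetilde O(n^2d^{\omega-1})$ operations. For very large $n$, the best bound in their comparison table is $\widetilde O(nd^{3.69})$, from the ball walk. The bound (2) improves on both for every $n\ge d$.

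Gradient-based samplers have also advanced, in the centralized setting (Chen et al., 2026; OpenAI, 2026) and in distributed ones (Islam and Zhu, 2026; Liang et al., 2026). They can be faster than our method on well-conditioned targets. Their guarantees either assume a bounded condition number or depend on it polynomially.

The Parisi–Sourlas identity was made rigorous through supersymmetry by Klein, Landau and Perez (1984) and Albeverio, De Vecchi and Gubinelli (2020). Those results concern second-order equations with smooth potentials on an infinite-dimensional space, and they give no running time. Our proof uses a relation between response and correlation that is known in physics as a supersymmetric Ward identity; see Rychkov (2023) for background. For Gaussian targets, sampling by minimizing a perturbed objective appears in Papandreou and Yuille (2010).

Our solver follows the robust interior-point methods of Cohen, Lee and Song (2019), Lee, Song and Zhang (2019) and van den Brand (2020), which use exact barrier derivatives. We borrow dyadic updates from Dong, Lee and Ye (2021), and the detection of moving constraints by sketching from van den Brand et al. (2020). The link between sampling and the entropic barrier appears in Abernethy and Hazan (2016).

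## 2 Preliminaries and Background

**Model of computation.** We count exact operations on real numbers, including elementary functions and uniform or Gaussian draws. We fix $\omega=2.372$, which exceeds the exponent of matrix multiplication (Alman et al., 2025). A matrix product with dimensions $d,d,\rho$, in any order, costs
$$O(d^2\rho^{\omega-2})\ \text{ for }\rho\le d,\qquad O(d^{\omega-1/2}\rho^{1/2})\ \text{ for }d^{0.3}\le\rho\le d. \tag{3}$$
The first bound follows by splitting into square blocks. The second holds because the exponent is $2$ at $\rho=d^{0.3}$ (Le Gall, 2012) and is convex in $\log_d\rho$ (Lotti and Romani, 1983).

**Distances.** We write $\mathrm{TV}$ for total variation, $\mathcal W_2$ for the 2-Wasserstein distance, and $\mathcal L(X)$ for the law of $X$. Let $\nu_f\propto e^{-f}$, and let $\mathcal S_{1,\kappa}$ be the class of $1$-strongly convex, $\kappa$-smooth functions. For $f\in\mathcal S_{1,\kappa}$ and a positive $C^1$ density $\chi$, the log-Sobolev and Talagrand inequalities (Otto and Villani, 2000) give
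$$\mathcal W_2^2(\chi,\nu_f)\le\int|\nabla\log\chi+\nabla f|^2\,\chi. \tag{4}$$

**Trigonometric fields.** Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$. We write $\operatorname{avg}$ for the normalized integral over $\mathbb T$ and $\langle\cdot,\cdot\rangle$ for the associated inner product of fields. For an integer $m\ge12$, put
$$\Gamma=\{k\in\mathbb Z^2:|k|\le m^2\},\qquad M=|\Gamma|\le9m^4,$$
$$b(k)=\Big(1+\frac{k\cdot k}{m^4}\Big)^m,\qquad \sigma^2(k)=\frac1{\pi m^3}\Big(1+\frac{k\cdot k}{m^4}\Big)^{m-1}.$$
These functions satisfy
$$\nabla b(k)=2\pi\sigma^2(k)\,k. \tag{5}$$
We write $b(D)$ and $\sigma(D)$ for the corresponding Fourier multipliers, where $D=-i\nabla$, and set $\|\phi\|_b^2=\langle\phi,b(D)\phi\rangle$.

The functions $e_k(s)=\cos(k\cdot s)+\sin(k\cdot s)$ are orthonormal and diagonalize both multipliers. Let $\mathcal H$ be the space of fields $\phi=\sum_{k\in\Gamma}\phi_ke_k$ with $\phi_k\in\mathbb R^{\bar d}$. Since $\sum_{k\in\Gamma}e_k(s)^2=M$,
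$$|\phi(s)|\le\sqrt M\,\|\phi\|\le\sqrt M\,\|\phi\|_b\qquad\text{for }\phi\in\mathcal H. \tag{6}$$

**The entropic barrier.** Let $\mathcal C$ be a convex body of dimension at most $p$, with $\mathbb B(0,r)\subset\mathcal C\subset\mathbb B(0,1)$. Put $\Lambda(y)=\log\int_{\mathcal C}e^{-y\cdot v}dv$. The density proportional to $e^{-y\cdot v}$ on $\mathcal C$ has mean $\bar v(y)=-\nabla\Lambda(y)$ and covariance $\Sigma(y)=\nabla^2\Lambda(y)$. Write $|w|_y=|\Sigma(y)^{1/2}w|$ and $|w|_y^*=|\Sigma(y)^{-1/2}w|$.

The function $\Lambda$ is self-concordant, and its conjugate is a self-concordant barrier with parameter at most $p$ (Bubeck and Eldan, 2015; Chewi, 2023). Facts (E1) and (E2) below are standard consequences (Nesterov and Nemirovskii, 1994). Fact (E3) follows from polynomial-time sampling of exponential densities (Kalai and Vempala, 2006; Lovász and Vempala, 2006) by taking empirical moments.

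- **(E1)** If $t=|w|_y\le1/2$, then $\Sigma(y+w)=(1\pm O(t))\Sigma(y)$ in the semidefinite order, and $|\bar v(y+w)-\bar v(y)+\Sigma(y)w|_y^*=O(t^2)$.
- **(E2)** We have $|y|_y\le\sqrt p$, and $y\cdot(\bar v(y)-v)\le p$ for all $v\in\mathcal C$. Every $v$ with $|v-\bar v(y)|_y^*<1$ lies in $\mathcal C$.
- **(E3)** With probability $1-\delta$, one can compute $\hat v$ and $S$ with $|\hat v-\bar v(y)|_y^*\le\eta$ and $S=(1\pm\eta)\Sigma(y)$. This takes $\operatorname{poly}(p,\eta^{-1},\log\frac{2+|y|}{r\delta})$ operations and membership tests for $\mathcal C$.

**Notations.** The letter $C$ and the symbol $O(\cdot)$ denote absolute constants, which may change from line to line. The Euclidean ball with center $x$ and radius $r$ is $\mathbb B(x,r)$.

## 3 Sampling by Projection

We allow a shared variable $x_0\in\mathbb R^d$ and one auxiliary variable $x_j$ for each term, which may be absent. Section 5 shows how (1) takes this form.

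**Assumption 1.** The target $\nu$ has density proportional to $e^{-c\cdot x}$ on
$$K=\{x=(x_0,x_1,\dots,x_n)\in\mathbb R^{\bar d}:\ (A_jx_0,x_j)\in K_j\text{ for }j=1,\dots,n\},$$
where $n\ge d$ and the $A_j$ are given matrices. Each $K_j$ is a closed convex set in a space of dimension at most $q$. It is given by a Boolean formula in polynomial inequalities, of length and degree at most $q$. We know $x^\circ$, $r$ and $R$ such that $\mathbb B(x^\circ,r)\subset K\subset\mathbb B(x^\circ,R)$.

Given $\varepsilon$, translate $x^\circ$ to the origin and rescale by $\sqrt\varepsilon/R$, so that $K\subset\mathbb B(0,\sqrt\varepsilon)$. In these coordinates the algorithm has parameters $m$ and $\varrho$, and three steps.

1. Draw a standard Gaussian element $\zeta$ of $\mathcal H$, and put $\xi=b(D)^{-1}\sigma(D)\zeta-c$.
2. Compute, to high accuracy, the projection
$$\phi_*=\operatorname{argmin}\{\|\phi-\xi\|_b:\ \phi\in\mathcal H,\ \phi(s)\in K\text{ for all }s\in\mathbb T\}. \tag{7}$$
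3. Draw $Z\sim\mathcal N(0,I)$ and return $\phi_*(0)+\varrho Z$. If this point is outside $K$, return the origin.

**Theorem 1.** *Let Assumption 1 hold and let $0<\varepsilon<1/2$. The algorithm can be implemented so that its output $X\in K$ satisfies $\mathrm{TV}(\mathcal L(X),\nu)\le\varepsilon$, using at most*
$$\mathcal T(n,d)\cdot\operatorname{poly}\Big(q,\ \log\frac{nR(1+R|c|)}{r\varepsilon}\Big)$$
*operations. Here $r$, $R$ and $c$ refer to the original coordinates.*

**Remark 2.** Since $X\in K$, we also have $\mathcal W_2(\mathcal L(X),\nu)\le2R\sqrt\varepsilon$. Hence Wasserstein accuracy also costs only logarithmic factors.

**Remark 3.** By (E2), a sample from the density proportional to $e^{-tc\cdot x}$ on a polytope minimizes $c\cdot x$ up to an expected error $d/t$. For $n=O(d)$, improving Theorem 1 by a power of $d$ would therefore improve the best known running time for linear programming from a given interior point.

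### 3.1 Proof of Theorem 1

We first control the linear response of a field. We use this to identify the law of its value at $0$ for smooth potentials, and then pass to hard constraints. The three lemmas are proved in Appendix A. The cost of computing (7) is the subject of Section 4.

#### 3.1.1 Bounds on the linear response

Let $H(s)$ be a measurable field of symmetric matrices with $0\preceq H\preceq\kappa I$, where $\kappa\ge1$. Let $P$ be the orthogonal projection onto $\mathcal H$, and put $G=(b(D)+PHP)^{-1}$ on $\mathcal H$. Let $\delta_s$ be the adjoint of evaluation at $s$. For an operator $\mathcal A$, write $\mathcal A(s)$ for the matrix $\delta_s^*\mathcal A\delta_0$.

**Lemma 4.** *Put $\vartheta=C\kappa^{3/2}e^{-m/4}$. For $s\in[-\pi,\pi]^2$ and $j=1,2$,*
$$\Big\|(G\sigma^2(D)\partial_jG)(s)+\frac{s_j}{2\pi}G(s)\Big\|\le\vartheta. \tag{8}$$
*If also $|s|\ge\pi$, and $G'$ is built in the same way from another such field $H'$, then*
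$$\|G(s)\|\le\vartheta,\qquad\|(G'\sigma^2(D)G)(s)\|\le\vartheta. \tag{9}$$

#### 3.1.2 $\mathcal W_2$ distance to the Gibbs distribution for smooth potentials

**Lemma 5.** *Let $f\in\mathcal S_{1,\kappa}$ and $h=f-|\cdot|^2/2$. Let $\phi\in\mathcal H$ minimize*
$$\tfrac12\|\phi\|_b^2+\operatorname{avg}h(\phi)-\langle\sigma(D)\zeta,\phi\rangle.$$
*Then $\mathcal W_2(\mathcal L(\phi(0)),\nu_f)\le C\kappa^2\bar d^{1/2}e^{-m/8}$.*

#### 3.1.3 Total variation distance under hard constraints

**Lemma 6.** *Let $K$ be a convex body with $\mathbb B(0,r)\subset K\subset\mathbb B(0,1)$. Let $\nu_K$ have density proportional to $e^{-|x|^2/2-c\cdot x}$ on $K$, and put $\Theta=(\bar d+2+2|c|)/r$. Then $1+\mathbb E\|\xi\|_b^2\le3m\Theta^2$, and for $0<\varrho\le1$,*
$$\mathrm{TV}\big(\mathcal L(\phi_*(0)+\varrho Z),\nu_K\big)\le C\Theta^2\big(\varrho^{-1}e^{-m/300}+\varrho\big).$$

#### 3.1.4 Proof of Theorem 1

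We work in the rescaled coordinates, with $r$ and $c$ rescaled accordingly. As $K\subset\mathbb B(0,\sqrt\varepsilon)$, we have $\mathrm{TV}(\nu,\nu_K)\le\varepsilon$. Take $\varrho=\varepsilon/\Theta^2$ and $m=\lceil C\log(\Theta/\varepsilon)\rceil$. With an exact projection, the error is $O(\varepsilon)$ by Lemma 6.

Suppose that the coefficients of $\phi_*$ are computed within $\delta=\varepsilon\varrho/\sqrt M$, with probability $1-\delta$. By (6) and the Gaussian noise in step 3, this adds $O(\varepsilon)$ to the error. We abort if $\|\xi\|_b^2>3m\Theta^2/\varepsilon$, which has probability at most $\varepsilon$, or if the solver exceeds its time bound. An aborted run returns the origin. Moving points outside $K$ to the origin cannot increase the distance to $\nu$.

It remains to put (7) in the form required by Theorem 7. Add the $d$ redundant constraints that each coordinate of $x_0$ lies in $[-1,1]$. Replace each $A_j$ by a matrix with orthonormal rows and the same row space, change $K_j$ accordingly, and intersect $K_j$ with the unit ball. The set $K$ is unchanged, and now $\mathbb B(0,r)\subset K_j\subset\mathbb B(0,1)$.

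Let $\mathcal C_j$ be the set of coefficient vectors $(v_k)_{k\in\Gamma}$ such that $\sum_kv_ke_k(s)\in K_j$ for all $s$. This is a convex body of dimension at most $p=qM$. By (6) and Parseval's identity,
$$\mathbb B(0,r/\sqrt M)\subset\mathcal C_j\subset\mathbb B(0,1).$$
Non-membership in $\mathcal C_j$ is an existential sentence in the four real variables $\cos s_1,\sin s_1,\cos s_2,\sin s_2$. It involves $O(q)$ polynomials of degree $O(qm^2)$. With a fixed number of variables, such a sentence is decidable in a number of operations polynomial in its length and degree (Renegar, 1992).

Thus (7) is an instance of (10) below. The matrix $Q$ is $b(D)$, and $\hat c=-b(D)\xi$ has norm at most $2^{m/2}\|\xi\|_b$. Theorem 7 gives the stated cost. Dividing $\varepsilon$ by a constant completes the proof. $\square$

## 4 An Interior-Point Method with Sampled Barriers

We consider the following problem in $u=(u_0,u_1,\dots,u_n)$:
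$$\min\ \tfrac12u^TQu+\hat c\cdot u\quad\text{subject to}\quad v_j:=B_ju:=(\tilde B_ju_0,u_j)\in\mathcal C_j,\quad j=1,\dots,n. \tag{10}$$
We write $B$ for the matrix obtained by stacking the $B_j$.

**Theorem 7.** *Let $d\le n$ and $\dim u_0\le pd$. Let $Q\succeq I$ be diagonal and $\|\tilde B_j\|\le1$, and suppose that each coordinate of $u_0$ is a coordinate of some $v_j$. Let each $\mathcal C_j$ be a convex body of dimension at most $p$ with $\mathbb B(0,r)\subset\mathcal C_j\subset\mathbb B(0,1)$. Then, with probability $1-\delta$, the minimizer of (10) can be found within distance $\delta$ using $\widetilde O(\mathcal T(n,d))$ operations and $\widetilde O(n)$ membership tests. Here $\widetilde O$ hides a polynomial in $p$ and $\log\frac{n(2+|\hat c|)}{r\delta}$.*

### 4.1 Proof of Theorem 7

We maintain $u$, dual vectors $y=(y_1,\dots,y_n)$ and a number $\tau>0$ such that
$$\tau(Qu+\hat c)=B^Ty. \tag{11}$$
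Using the entropic barrier of $\mathcal C_j$, define the residual of block $j$ and its size by
$$z_j=v_j-\bar v_j(y_j),\qquad\gamma_j=|z_j|^*_{y_j}.$$
We only need each $\gamma_j$ to stay below a constant, which is why the rough estimates in (E3) suffice. Fix a sufficiently small absolute constant $\gamma_0$, and put
$$\beta=8\gamma_0^{-1}\log(2n),\qquad\eta=\gamma_0^2/\beta,\qquad T=\lceil24\sqrt n/\eta\rceil.$$
We argue on the event that all randomized subroutines succeed. A union bound makes its probability at least $1-\delta$ at logarithmic cost. The next two lemmas are proved in Appendix B.

#### 4.1.1 Centering with inexact information

To *refresh* block $j$, apply (E3) at the current $y_j$ with accuracy $\eta$, and store
$$S_j,\qquad\hat z_j=v_j-\hat v_j,\qquad\hat E_j=\exp\big(\beta|S_j^{-1/2}\hat z_j|\big).$$
The *size* of a displacement $(\Delta y_j,\Delta v_j)$ is the Euclidean norm of $(S_j^{1/2}\Delta y_j,\,S_j^{-1/2}\Delta v_j)$. A *centering step* adds to $(u,y)$ the solution of
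$$\tau Q\Delta u=B^T\Delta y,\qquad B_j\Delta u+S_j\Delta y_j=-\theta\hat E_j\hat z_j,\qquad\theta=\eta/\|\hat E\|_2. \tag{12}$$
Such a step preserves (11).

**Lemma 8.** *Suppose that $\max_j\gamma_j\le2\gamma_0$ initially. Suppose also that before each step, the displacement of every block since its last refresh has size at most $\eta$. Then $\max_j\gamma_j\le3\gamma_0$ throughout, and $\max_j\gamma_j\le\gamma_0$ after $T$ steps. In each step, the squared sizes of the block displacements sum to at most $1$.*

#### 4.1.2 The cost of centering

**Lemma 9.** *The $T$ steps of Lemma 8, together with refreshes that enforce its hypothesis, can be carried out with $\widetilde O(n)$ refreshes and $\widetilde O(\mathcal T(n,d))$ further operations.*

#### 4.1.3 Proof of Theorem 7

*Initialization.* For each block, we find $y_j^0$ with $|\bar v_j(y_j^0)|^*_{y_j^0}\le\gamma_0$ by inexact Newton steps on $\Lambda_j$, starting from $0$. While the estimates from (E3) satisfy $|S^{-1/2}\hat v|>\gamma_0/2$, we move by $\gamma_0^2S^{-1}\hat v/|S^{-1/2}\hat v|$. By (E1), each move lowers $\Lambda_j$ by at least $\gamma_0^3/4$.

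Integrating over a ball of radius $r/4$ centered at $-3ry/(4|y|)$ shows that
$$\Lambda_j(y)\ge\Lambda_j(0)-p\log(4/r)+r|y|/2.$$
Hence there are $O(p\log(4/r))$ moves, and all iterates have norm at most $(2p/r)\log(4/r)$. The state $u=0$, $y=y^0$, $\tau=1$ satisfies (11) with $\hat c$ replaced by $c^0:=B^Ty^0$.

*Following the path.* Multiplying both $\tau$ and $y$ by $1\pm\gamma_0/(4\sqrt p)$ preserves (11). By (E1) and (E2), it raises $\max_j\gamma_j$ from at most $\gamma_0$ to at most $2\gamma_0$. Lemma 8 then restores the bound $\gamma_0$.

In this way we first decrease $\tau$ until $\tau|\hat c-c^0|\le\gamma_0/4$. Since $B$ contains an identity submatrix, there is an explicit $w$ with $B^Tw=\hat c-c^0$ and $|w|=|\hat c-c^0|$. Adding $\tau w$ to $y$ gives (11) with the true $\hat c$. Because $\Sigma_j\preceq I$, we still have $\max_j\gamma_j\le2\gamma_0$. We center again and then increase $\tau$ until $\tau\ge2np/\delta^2$. Altogether Lemma 9 is used $\widetilde O(1)$ times.

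*Accuracy.* By (E2), at all times $u$ is feasible and
$$y_j\cdot(v_j-v)\le2p\qquad\text{for all }v\in\mathcal C_j. \tag{13}$$
Let $u^*$ be the minimizer. Its optimality condition, together with $Q\succeq I$, (11) and (13), gives at the end
$$|u-u^*|^2\le(Qu+\hat c)\cdot(u-u^*)\le2np/\tau\le\delta^2.$$

*Cost of a refresh.* Take $v=-ry_j/|y_j|$ in (13) and sum over $j$. By (11),
$$r\sum_j|y_j|\le2np-\tau(Qu+\hat c)\cdot u\le2np+\tau|\hat c|^2/4.$$
The same bound holds with $c^0$ during the first phase. Therefore $\log(2+|y_j|)=\widetilde O(1)$, and each use of (E3) costs $\widetilde O(1)$. $\square$

## 5 Applications

### 5.1 Polytopes

A polytope satisfies Assumption 1 with half-lines $K_j$, no auxiliary variables and $c=0$.

**Corollary 10.** *Let $K\subset\mathbb R^d$ be defined by $n$ linear inequalities, with known $x^\circ,r,R$ such that $\mathbb B(x^\circ,r)\subset K\subset\mathbb B(x^\circ,R)$. A point within total variation distance $\varepsilon$ of uniform on $K$ can be generated in $\mathcal T(n,d)\operatorname{polylog}(nR/(r\varepsilon))$ operations.*

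### 5.2 Bayesian logistic regression

Take the prior $\mathcal N(0,\lambda I)$ and absorb the labels into the signs of the feature vectors $a_j$. The posterior potential is
$$f(x)=\sum_{j=1}^n\ell(a_j^Tx)+\frac{|x|^2}{2\lambda},\qquad\ell(t)=\log(1+e^{-t}).$$

**Corollary 11.** *Let $n\ge d$ and $L=1+\sqrt\lambda\max_j|a_j|$. For every dataset, the posterior can be sampled within total variation distance $\varepsilon$ in $\mathcal T(n,d)\operatorname{polylog}(nL/\varepsilon)$ operations.*

*Proof.* Rescale so that $\lambda=1$. The mode has norm at most $nL$. By strong convexity and integration by parts, the mean squared distance to the mode is at most $d$. Restricting to the cube $[-R_0,R_0]^d$, with $R_0=nL+\sqrt{d/\varepsilon}$, therefore costs at most $\varepsilon$. On this cube, $|a_j^Tx|\le R_1:=L\sqrt dR_0$.

We next approximate $\ell$ by a convex piecewise polynomial. The function $\sqrt{\ell''(t)}=1/(2\cosh(t/2))$ is analytic and bounded for $|\operatorname{Im}t|\le2$. For an integer $k$, replace it on each unit interval of $[-k,k]$ by its Taylor polynomial of degree $k$ at the midpoint, and by zero elsewhere. Square the result and integrate twice, starting from $\ell(0)$ and $\ell'(0)$. This gives a convex $\tilde\ell$ with $|\tilde\ell''-\ell''|\le Ce^{-k}$. For a suitable $k=O(\log(nR_1/\varepsilon))$, the function $\tilde\ell$ is $2$-Lipschitz and lies within $\varepsilon/n$ of $\ell$ on $[-R_1,R_1]$. Replacing $\ell$ by $\tilde\ell$ costs $O(\varepsilon)$.

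Introduce one auxiliary scalar $w_j$ for each of the $n+d$ terms $\tilde\ell(a_j^Tx)$ and $x_i^2/2$, and constrain it to be at least that term. Under the density proportional to $e^{-\sum_jw_j}$, the marginal of $x$ is the approximate posterior. Given $x$, the excesses of the $w_j$ over their lower bounds are independent standard exponentials. Imposing
$$w_j\le2R_1+R_0^2+3+\log(2n/\varepsilon)$$
therefore costs at most $\varepsilon$.

The resulting body has radius $\operatorname{poly}(nL/\varepsilon)$. It contains the ball of radius $1/(4L)$ about the point $x=0$, $w_j=2$. Assumption 1 holds with $n+d$ blocks and $q=\operatorname{poly}(k)$, so Theorem 1 applies. $\square$

The same auxiliary variables handle quadratic, Huber, quantile and hinge losses, as well as Laplace priors. These are already piecewise polynomial.

**Remark 12.** Suppose that the observations are divided among the agents of a network. In Appendix B.2, the blocks interact only through one matrix, one vector and one scalar, each of which is a sum over blocks. The sampler thus needs $\widetilde O(\sqrt n)$ network-wide summations. The messages contain $\widetilde O(d^2)$ numbers, so this implementation lies outside the vector-only model of Gürbüzbalaban et al. (2021).

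## 6 Conclusion

Polytopes and logistic regression posteriors can be sampled to high accuracy, from a cold start, at almost the cost of forming one Gram matrix. For $n=O(d)$, this matches the best known cost of linear programming.

The result is asymptotic and assumes exact arithmetic. Its logarithmic factors have large exponents, and we make no claim of practical speed. For tall dense instances we do not reach the bound $\widetilde O(nd+d^{2.5})$ known for linear programming (van den Brand et al., 2021).

## Appendix A. Proofs of Technical Results in Section 3.1

### A.1 Proof of Lemma 4

We first work without the projection $P$, using the complex-shift method of Combes and Thomas (1973). We then restore $P$.

*Step 1: shifted operators.* Let $\mathcal V$ be the Sobolev space of complex fields with $\|\psi\|_b<\infty$. Evaluation at a point has squared norm
$$V:=\sum_{k\in\mathbb Z^2}1/b(k)\le Cm^4$$
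on this space. For $\theta\in\mathbb C^2$ with $|\theta|\le m/3$,
$$\left|\frac{1+(k+\theta)\cdot(k+\theta)/m^4}{1+|k|^2/m^4}-1\right|\le\frac{|\theta|}{m^2}+\frac{|\theta|^2}{m^4}\le\frac{0.4}m.$$
Hence $|b(k+\theta)-b(k)|\le b(k)/2$ and $|\sigma^2(k+\theta)|\le b(k)$. Since $H\succeq0$, the Lax–Milgram theorem shows that
$$G_\theta=(b(D+\theta)+H)^{-1}:\mathcal V^*\to\mathcal V$$
exists and has norm at most $2$. It is holomorphic in $\theta$. Therefore
$$\|G_\theta(s)\|\le2V,\qquad\|(G'_\theta\sigma^2(D+\theta)G_\theta)(s)\|\le4V.$$

*Step 2: periodicity.* For $l\in\mathbb Z^2$, conjugation by the multiplication operator $e^{il\cdot s}$ turns $D$ into $D+l$ and leaves $H$ unchanged. Thus $G_{\theta+l}(s)=e^{-il\cdot s}G_\theta(s)$. As $m\ge12$, the function
$$F(\theta)=e^{i\theta\cdot s}G_\theta(s)$$
is $\mathbb Z^2$-periodic and holomorphic in a neighborhood of the tube $|\operatorname{Im}\theta|\le m/4$. Shifting the contour by $i(m/4)(s+2\pi l)/|s+2\pi l|$ bounds its Fourier coefficients:
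$$\Big\|\int_{[-1/2,1/2]^2}F(\theta)e^{2\pi il\cdot\theta}d\theta\Big\|\le2Ve^{-m|s+2\pi l|/4}.$$

For $l\ne0$ we have $|s+2\pi l|\ge\pi|l|_\infty$. Summing the Fourier series gives $\|\partial_jF(0)\|\le CVe^{-\pi m/4}$. When $|s|\ge\pi$, it also gives $\|F(0)\|\le CVe^{-\pi m/4}$. The same argument applies to $G'_\theta\sigma^2(D+\theta)G_\theta$. Finally, (5) yields
$$\partial_jF(0)=is_jG_0(s)-\big(G_0(\partial_jb)(D)G_0\big)(s)=i\Big[s_jG_0(s)+2\pi\big(G_0\sigma^2(D)\partial_jG_0\big)(s)\Big].$$
This proves (8) and (9) with $G_0$ and $G_0'$ in place of $G$ and $G'$.

*Step 3: restoring $P$.* For a unit vector $w$, let $\psi=G_0\delta_sw$ and $\psi_P=G\delta_sw$. Both have $b$-norm at most $\sqrt V$. Outside $\Gamma$ we have $b(k)\ge2^m$, and $\sum_{k\notin\Gamma}1/b(k)\le Cm^42^{-m}$. The equation $b(D)\psi=\delta_sw-H\psi$ therefore gives
$$\|(I-P)\psi\|_b\le C\kappa m^22^{-m/2}.$$
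The field $\psi_P$ is the orthogonal projection of $\psi$ onto $\mathcal H$ for the quadratic form $b(D)+H$. Hence
$$\|\psi-\psi_P\|_b\le\sqrt{1+\kappa}\,\|(I-P)\psi\|_b.$$

Tested against unit vectors, each matrix in (8) and (9) is either a point value of such a field or a bilinear form in two such fields. The symbols of these forms are $\sigma^2(k)$ and $ik_j\sigma^2(k)$, and both are bounded in modulus by $b(k)$. Restoring $P$ thus changes each matrix by at most $C\kappa^{3/2}m^42^{-m/2}\le C\kappa^{3/2}e^{-m/4}$. $\square$

### A.2 Proof of Lemma 5

Convolving $f$ with a narrow Gaussian preserves $\mathcal S_{1,\kappa}$ and changes $\nabla f$ by a uniformly small amount. By strong convexity and (4), both $\phi$ and $\nu_f$ converge as the width tends to zero. We may therefore assume that $f$ is smooth, with bounded derivatives of every order at least two.

The optimality condition is
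$$b(D)\phi+P\nabla h(\phi)=\sigma(D)\zeta. \tag{14}$$
The map $\zeta\mapsto\phi$ has derivative $G\sigma(D)$, where $G$ is built from $H(s)=\nabla^2f(\phi(s))-I$. This map commutes with translations of $\mathbb T$, so $\phi$ is stationary. Averaging (14) over $\mathbb T$ and taking expectations then shows that $\mathbb E\nabla f(\phi(s))=0$.

*Step 1: correlation and response.* Let $X=\phi(0)$, and let $g$ be a smooth bounded function with bounded derivatives. Define
$$U(s)=\mathbb E[g(X)\nabla f(\phi(s))],\qquad Y(s)=\mathbb E[\nabla^2f(\phi(s))\,G(s)\,\nabla g(X)],$$
and put $e=\kappa\vartheta\,\mathbb E|\nabla g(X)|$.

Fix a unit vector $w$. As functions of $\zeta$, the variables $F_1=g(X)$ and $F_2=w\cdot\nabla f(\phi(s))$ have gradients
$$\nabla F_1=\sigma(D)G\delta_0\nabla g(X),\qquad\nabla F_2=\sigma(D)G\delta_s\nabla^2f(\phi(s))w.$$
Translation equivariance gives $\partial F_2/\partial s_j=\langle\nabla F_2,\partial_j\zeta\rangle$. The operator $\partial_j$ is antisymmetric on $\mathcal H$, so the second-derivative term in Gaussian integration by parts vanishes. Hence
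$$w\cdot\partial_jU(s)=\mathbb E\langle\nabla F_2,\partial_j\nabla F_1\rangle=\mathbb E\big[w^T\nabla^2f(\phi(s))\,(G\sigma^2(D)\partial_jG)(s)\,\nabla g(X)\big].$$
By (8),
$$\Big|\partial_jU(s)+\frac{s_j}{2\pi}Y(s)\Big|\le e. \tag{15}$$

*Step 2: integration over a disc.* For an independent copy $\zeta'$ of $\zeta$, the Gaussian covariance formula reads
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\big\langle\nabla F_1(\zeta),\nabla F_2(t\zeta+\sqrt{1-t^2}\,\zeta')\big\rangle dt.$$
Together with $\mathbb EF_2=0$ and (9), it gives $|U(s)|\le e$ for $|s|=\pi$. By (9), we also have $|Y(s)|\le e$ for $|s|\ge\pi$.

Integrate (15) along the rays of the disc $|s|\le\pi$ and average over the direction. This gives
$$U(0)=\frac1{4\pi^2}\int_{|s|\le\pi}Y(s)\,ds+O(e)=\operatorname{avg}Y+O(e).$$
Testing $(b(D)+PHP)G\delta_0=\delta_0$ against constant fields shows that $\operatorname{avg}[\nabla^2f(\phi(s))G(s)]=I$. Therefore
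$$\big|\mathbb E[g(X)\nabla f(X)-\nabla g(X)]\big|\le C\kappa\vartheta\,\mathbb E|\nabla g(X)|. \tag{16}$$

*Step 3: from (16) to $\mathcal W_2$.* Let $X_t=X+tZ$, with $Z$ an independent standard Gaussian, and let $\chi$ be its density. For a smooth compactly supported vector field $v$, put $v_t(x)=\mathbb Ev(x+tZ)$. Bessel's inequality gives
$$\|\nabla v_t(x)\|_F^2\le t^{-2}\,\mathbb E|v(x+tZ)|^2.$$
Apply the $i$-th coordinate of (16) to the $i$-th coordinate of $v_t$, and sum over $i$. Since $|\nabla f(X_t)-\nabla f(X)|\le\kappa t|Z|$, we obtain
$$\big|\mathbb E[v(X_t)\cdot\nabla f(X_t)-\operatorname{div}v(X_t)]\big|\le C\kappa\bar d^{1/2}(\vartheta/t+t)\,\|v\|_{L^2(\chi)}.$$
The expectation on the left equals $\int v\cdot(\nabla\log\chi+\nabla f)\,\chi$. By duality and (4),
$$\mathcal W_2(\chi,\nu_f)\le C\kappa\bar d^{1/2}(\vartheta/t+t).$$
Finally, $\mathcal W_2(\mathcal L(X),\chi)\le t\bar d^{1/2}$. Taking $t=\sqrt\vartheta$ proves the lemma. $\square$

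### A.3 Proof of Lemma 6

Since $\sum_{k\in\Gamma}\sigma^2(k)/b(k)\le3m$, we have $\mathbb E\|\xi\|_b^2\le|c|^2+3m\bar d$. This gives the first claim. Put $\Xi=\max(1,\|\xi\|_b)$ and
$$\kappa=e^{m/32},\qquad g(x)=\tfrac12|x|^2+c\cdot x,\qquad f=g+\tfrac\kappa2\operatorname{dist}(\cdot,K)^2\in\mathcal S_{1,\kappa+1}.$$
We will use the inclusion
$$K+\mathbb B(0,t)\subset(1+t/r)K. \tag{17}$$

*Step 1: comparing the fields.* The field $\phi$ of Lemma 5 for this $f$ minimizes
$$J(\psi)=\|\psi-\xi\|_b^2+\kappa\operatorname{avg}\operatorname{dist}(\psi,K)^2.$$
Comparison with $\psi=0$ gives $\|\phi-\xi\|_b\le\Xi$, $\|\phi\|_b\le2\Xi$ and $\operatorname{avg}\operatorname{dist}(\phi,K)^2\le\Xi^2/\kappa$.

By (6), both $\sup|\phi|$ and the Lipschitz constant of $\phi$ are at most $Cm^4\Xi$. Let $t=\max_s\operatorname{dist}(\phi(s),K)$. The distance is at least $t/2$ on a disc of radius $t/(2Cm^4\Xi)\le1/2$. The bound on its mean square therefore gives $t\le Cm^2\Xi\kappa^{-1/4}$.

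By (17), the field $\phi'=\phi/(1+t/r)$ is feasible in (7). It lies on the segment from $0$ to $\phi$, so $\|\phi'-\xi\|_b\le\Xi$ and $\|\phi'-\phi\|_b\le2\Xi t/r$. Strong convexity of $J$ now gives
$$\|\phi_*-\phi\|_b^2\le J(\phi_*)-J(\phi)\le\|\phi'-\xi\|_b^2-\|\phi-\xi\|_b^2\le4\Xi^2t/r.$$
Consequently,
$$\mathbb E|\phi_*(0)-\phi(0)|\le Cm^3r^{-1/2}\kappa^{-1/8}\,\mathbb E\,\Xi^{3/2}\le C\Theta^2e^{-m/300}.$$
By Lemma 5, we can couple $\phi_*(0)$ with $X\sim\nu_f$ at expected distance at most $C\Theta^2e^{-m/300}$. Hence
$$\mathrm{TV}\big(\mathcal L(\phi_*(0)+\varrho Z),\mathcal L(X+\varrho Z)\big)\le C\Theta^2e^{-m/300}/\varrho. \tag{18}$$

*Step 2: comparing the targets.* Let $I(a)=\int_{aK}e^{-g}$. A change of variables gives $I(a)\le e^{(a-1)(\bar d+|c|)}I(1)$ for $a\ge1$. Let $W\ge0$ satisfy $\mathbb P(W\ge t)=e^{-t^2/2}$. By (17),
$$\int e^{-f}\le\mathbb E\,I\Big(1+\frac W{r\sqrt\kappa}\Big)\le I(1)\,\mathbb Ee^{W\Theta/\sqrt\kappa}.$$
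The measure $\nu_K$ is $\nu_f$ conditioned on $K$. Therefore
$$\mathrm{TV}(\nu_f,\nu_K)\le C\Theta/\sqrt\kappa. \tag{19}$$

*Step 3: removing the smoothing.* Let $|w|=\alpha r$ with $\alpha\le1$. Then $(1-\alpha)K+w\subset K$, and $g$ is $(1+|c|)$-Lipschitz on $K$. The overlap of $\nu_K$ with its translate by $w$ is thus at least
$$e^{-(1+|c|)\alpha}\,\nu_K((1-\alpha)K)\ge(1-\alpha)^{\bar d}e^{-2(1+|c|)\alpha}\ge1-\Theta|w|.$$
The final lower bound is trivial when $\alpha>1$. Adding $\varrho Z$ to a sample from $\nu_K$ therefore changes its law by at most $\Theta\varrho\bar d^{1/2}\le\Theta^2\varrho$. Combining this with (18) and (19) proves the lemma. $\square$

## Appendix B. Proofs of Technical Results in Section 4.1

### B.1 Proof of Lemma 8

Consider a step at which $\max_j\gamma_j\le3\gamma_0$. Put $E_j=e^{\beta\gamma_j}$ and $a_j=\theta\hat E_j$, so that $\|a\|_2=\eta$. By (E1), (E3) and the hypothesis on displacements,
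$$S_j=(1\pm O(\eta))\Sigma_j(y_j),\qquad|\hat z_j-z_j|^*_{y_j}=O(\eta),\qquad\hat E_j=(1+O(\gamma_0^2))E_j.$$
All implicit constants in this proof are independent of $\gamma_0$.

Let $t_j$ be the size of the displacement of block $j$ in this step. By (12), $\sum_j\Delta y_j\cdot\Delta v_j=\tau\Delta u^TQ\Delta u\ge0$. Hence
$$\sum_jt_j^2\le\sum_j\big|S_j^{-1/2}(\Delta v_j+S_j\Delta y_j)\big|^2=\sum_ja_j^2|S_j^{-1/2}\hat z_j|^2\le C\gamma_0^2\eta^2\le1.$$
By (E1) and (12), the new residual is $(1-a_j)z_j$ plus an error of local norm $O(\eta a_j+\eta t_j)$. The local norm itself changes by a factor $1+O(t_j)$. So the new value of $\gamma_j$ is at most $\gamma_j+x_j$, where
$$x_j=-a_j\gamma_j+C(\eta a_j+\gamma_0t_j),\qquad\sum_jx_j^2\le C\gamma_0^2\eta^2.$$

Let $\Phi=\sum_jE_j$ and $\hat\gamma=\sum_jE_j^2\gamma_j/\|E\|_2^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and the Cauchy–Schwarz inequality, we get
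$$\Phi_{\rm new}-\Phi\le\beta\sum_jE_jx_j+\beta^2\sum_jE_jx_j^2\le\beta\eta\|E\|_2\big(-\hat\gamma+C\gamma_0^2\big). \tag{20}$$
The probability weights $E_j^2/\|E\|_2^2$ have entropy at most $\log n$, so $\hat\gamma\ge\max_j\gamma_j-\gamma_0/16$. Moreover, $\Psi:=\beta^{-1}\log\Phi$ lies between $\max_j\gamma_j$ and $\max_j\gamma_j+\gamma_0/8$.

If $\Psi\ge\gamma_0/2$, then $\hat\gamma\ge\gamma_0/4$. Since $\|E\|_2\ge\Phi/\sqrt n$ and $\gamma_0$ is small, (20) shows that $\Psi$ falls by at least $\eta\gamma_0/(8\sqrt n)$. If $\Psi<\gamma_0/2$, its new value is at most $\gamma_0/2+\max_j|x_j|\le\gamma_0$.

Initially $\Psi\le3\gamma_0$. By induction this bound persists, and $\Psi\le\gamma_0$ after $T$ steps. $\square$

### B.2 Proof of Lemma 9

*Step 1: eliminating the blocks.* Let $Q_0,\dots,Q_n$ be the diagonal blocks of $Q$. Let $\hat B_j$ be $\tilde B_j$ padded with zero rows for the coordinates of $u_j$, and let $\hat B$ stack these matrices. Put
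$$N_j=\operatorname{diag}\big(0,(\tau Q_j)^{-1}\big),\qquad W_j=(S_j+N_j)^{-1}.$$
Then (12) is equivalent to
$$\mathbf H\Delta u_0=-\theta\mathbf g,\qquad\Delta y_j=-W_j(\theta\hat E_j\hat z_j+\hat B_j\Delta u_0),\qquad\Delta v_j=\hat B_j\Delta u_0+N_j\Delta y_j,$$
where
$$\mathbf H=\tau Q_0+\sum_j\hat B_j^TW_j\hat B_j,\qquad\mathbf g=\sum_j\hat E_j\hat B_j^TW_j\hat z_j.$$

Let $w^{(k)}$ be the sum of the vectors $(\Delta u_0,\theta)$ over the first $k$ steps. If block $j$ is not refreshed strictly between times $k'$ and $k$, its displacement over that period is a linear function of $w^{(k)}-w^{(k')}$. Its size is $|F_j(w^{(k)}-w^{(k')})|$, for a matrix $F_j$ with at most $2p$ rows that changes only at refreshes. We store the vectors $w^{(k)}$ and recover the state of a block only when it is needed, at cost $\widetilde O(d)$. Updating $F_j$, $\mathbf g$ and $\|\hat E\|_2^2$ after a refresh also costs $\widetilde O(d)$.

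*Step 2: the refresh rule.* Refresh all blocks at time $0$, and put $J=\lfloor\log_2T\rfloor+1$. After step $k$, consider each $l\ge0$ such that $2^l$ divides $k$. Call a block *eligible* at level $l$ if it was not refreshed strictly between $k-2^l$ and $k$. Refresh each eligible block whose displacement over that interval has size greater than $\eta/(2J)$.

The period since a block's last refresh is a union of at most $2J$ dyadic intervals, none of which triggered a refresh. Its total displacement therefore has size at most $\eta$, as Lemma 8 requires.

By the last claim of Lemma 8, the squared displacement sizes of the eligible blocks sum to at most $4^l$ over an interval of length $2^l$. Such an interval triggers $\widetilde O(4^l)$ refreshes. The total number of refreshes after time $0$ is
$$\sum_{l<J}(T/2^l)\,\widetilde O(4^l)=\widetilde O(T^2)=\widetilde O(n).$$

*Step 3: finding the blocks to refresh.* For each level $l$, keep a balanced binary tree whose leaves are the blocks. Each node stores $\sum_j\Pi_jF_j$, summed over the eligible leaves below it. The $\Pi_j$ are independent normalized Gaussian matrices with logarithmically many rows. For a fixed vector $w$, this sketch estimates $(\sum_j|F_jw|^2)^{1/2}$ within a factor of $2$ with high probability, in time $\widetilde O(d)$.

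With $w=w^{(k)}-w^{(k-2^l)}$, descend from the root through the nodes whose estimate exceeds $\eta/(4J)$, and test the leaves reached exactly. This finds all the required blocks and visits $\widetilde O(4^l)$ nodes. The trajectory defined by the exact rule does not depend on the $\Pi_j$, so a union bound covers all queries.

A refreshed block is removed from each tree and reinserted when the next interval of that level begins. The total cost of this step is $\widetilde O(nd)$.

*Step 4: the linear systems.* Let $2^l$ be the largest power of two dividing the current time. Each value of $l$ occurs at most $T/2^l$ times, and at such a time $\mathbf H$ changes by a matrix of rank $\widetilde O(4^l)$. We use the Woodbury identity
$$(\mathbf H+U^TVU)^{-1}=\mathbf H^{-1}-\mathbf H^{-1}U^T(I+VU\mathbf H^{-1}U^T)^{-1}VU\mathbf H^{-1} \tag{21}$$
in two implementations.

In the first, we keep $\mathbf H$ and $\mathbf H^{-1}$ up to date at every step. If $4^l\le d$, then (21) and (3) give the cost $\widetilde O(d^22^l)$. Otherwise we update $\mathbf H$ and invert it, at cost $\widetilde O(4^ld^{\omega-1})$. The total is
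$$\widetilde O(Td^2+T^2d^{\omega-1})=\widetilde O(n^{1/2}d^2+nd^{\omega-1}).$$

In the second, choose $l_0$ with $d^{0.3}\le4^{l_0}<4d^{0.3}$. We update $\mathbf H^{-1}$, $\mathbf H^{-1}\mathbf g$ and the table $\mathbf H^{-1}\hat B^T$ only at times with $l\ge l_0$. At such a time, $\widetilde O(4^l)$ blocks have been refreshed since the previous update. If $4^l\le d$, then (21) and the second bound in (3) give the cost
$$\widetilde O\big((n/d)\,d^{\omega-1/2}\,2^l\big).$$
If $4^l>d$, recomputing everything costs $\widetilde O(nd^{\omega-1})$, which obeys the same bound. These updates cost $\widetilde O(n^{3/2}d^{\omega-3/2})$ in total.

Between updates, $\mathbf H$ and $\mathbf g$ differ from their stored values by $U^TVU$ and $U^Ta$, for some matrix $V$ and vector $a$. Here $U$ consists of $\widetilde O(d^{0.3})$ rows of $\hat B$. We read the product of the stored inverse with $U^T$ from the table. Identity (21) then gives $\Delta u_0$ in $\widetilde O(d^{1.6})$ operations per step, which is of lower order in total.

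Choosing the cheaper implementation gives $\widetilde O(\mathcal T(n,d))$. $\square$
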